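# Sharp worst-case bounds on the number of evaluations needed to solve discretized conservative problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many scalar evaluations of the force $\phi$ are needed to solve the $N$-point finite difference system for $x''+\phi(x)=0$, $x(0)=A$, $x(1)=B$. The force is known only through evaluations. The error is measured against the discrete solution, in the worst case over a class of bounded forces with $|\phi'|\le L<8$. Let $m=N$ if $A\ne B$ and $m=\lceil N/2\rceil$ if $A=B$, and fix $0<\theta<1$. If $\phi'$ is Lipschitz continuous, the least error attainable with $(s+\theta)m$ values of $\phi$ or $\phi'$ lies between $(c/N)^{a}$ and $(C/N)^{a}$, where $a=2,3,5,8,\dots$ for $s=0,1,2,3,\dots$. For randomized algorithms, $a$ is replaced by $(3a-1)/2$. The constants depend on neither $N$ nor $s$.

We prove the corresponding result for every integer smoothness $r\ge2$. We deduce the maximal worst-case efficiency index for every $N$, and compare it with the index of the $k$-step Newton method with frozen derivative.

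**Keywords:** Conservative systems, iterative methods, efficiency index, lower bounds, randomized algorithms.

**Mathematics Subject Classification:** 65H10, 65L10, 65Y20.

## 1 Introduction

The undamped motion of a particle under a force that depends only on its position is described by the conservative problem
$$x''(t)+\phi(x(t))=0,\qquad x(0)=A,\quad x(1)=B .$$
With $h=1/(N+1)$, central differences turn it into the nonlinear system
$$x_{j-1}-2x_j+x_{j+1}+h^2\phi(x_j)=0,\quad 1\le j\le N,\qquad x_0=A,\quad x_{N+1}=B. \tag{1}$$

Hernández-Verón, Martínez and Teruel [8] write (1) as $F(x)=0$ and solve it by the $k$-step process
$$x_n^{(i)}=x_n^{(i-1)}-F'(x_n^{(0)})^{-1}F(x_n^{(i-1)}),\quad 1\le i\le k,\qquad x_{n+1}^{(0)}=x_n^{(k)}, \tag{2}$$
which has order $k+1$ [11]. They prove its semilocal convergence when $F'$ is Lipschitz continuous, and then select the most efficient $k$ for a given $N$. Recall that a process of order $\rho$ with $w$ evaluations per iteration has efficiency index $EI=\rho^{1/w}$. Their selection is made within the family (2). We ask how far the efficiency can be raised when every algorithm is admitted, and how the answer depends on $N$.

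Three lines of work bear on this question. The first concerns one scalar equation. Brent, Winograd and Wolfe [4] found the maximal order of methods with memory. Recently Wang, Chen and Xia [12] obtained deterministic minimax rates for concave functions under Hölder smoothness.

The second concerns the differential problem, whose deterministic and randomized complexity was studied by Kacewicz [9] and by Goćwin and Szczęsny [7]. There the error decreases as a power of the number of evaluations, as in Bakhvalov's results on quadrature [2].

The third gives lower bounds for second-order methods on general problems of high dimension, see [1]. The hard examples there are not of the form (1).

System (1) has a feature that these results do not capture. All its equations contain the same function of one variable, so an evaluation made for one equation also gives information on the others. An algorithm may exploit this by interpolating, by treating some components more often than others, or by sampling them at random.

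We prove upper and lower bounds that allow for all such strategies. They match simultaneously in the mesh size and in the number of evaluations, and as far as we know they are the first bounds of this kind for (1). The optimal error exponent turns out to be a step function of the budget. Its first step has the familiar exponents of quadrature, and the later steps are governed by a linear recurrence.

Several ingredients are classical. Perturbations that vanish at all earlier nodes are the standard tool for scalar lower bounds [4]. In [12] they are products of a polynomial and a cutoff, and the resulting recurrence is estimated as in our Lemma 2. Our upper bound combines interpolatory iteration [11] with Monte Carlo estimation of an interpolation remainder [2]. The main new work is to show that almost every component must be paid for again at every level of accuracy, even by a randomized algorithm.

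Section 2 states the main theorem and proves the lower bounds. Section 3 constructs processes that attain them. Section 4 draws the consequences for efficiency.

## 2 Optimal error bounds

Fix an integer $r\ge2$ and constants $K>0$ and $0<L<8$. Let $\Phi$ be the class of functions $\phi\in C^{r-1}(\mathbb R)$ such that:

- **(C₁)** $|\phi|\le K$ and $|\phi'|\le L$.
- **(C₂)** $\phi',\dots,\phi^{(r-1)}$ are Lipschitz continuous with constant $K$.

For $r=2$ these are global versions of the conditions used in [8, Section 4.1]. Lipschitz continuity of the first derivative is also the setting of the classical semilocal theory, see [5, 10].

We use the max-norm and apply scalar functions to vectors componentwise. Put
$$t_j=jh,\qquad v_j=A+(B-A)t_j,\qquad g(t,t')=\min(t,t')\,(1-\max(t,t')),\qquad G_{jj'}=h\,g(t_j,t_{j'}).$$
Then (1) is equivalent to $x=v+G\phi(x)$, and $\|G\|\le1/8$. Hence (1) has a unique solution $x(\phi)$. If $A=B$, uniqueness gives $x_j=x_{N+1-j}$. Accordingly, we set
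$$m=N\quad\text{if }A\neq B,\qquad\qquad m=\lceil N/2\rceil\quad\text{if }A=B .$$
Note that $1/3\le mh<1$.

Fix $q\in\{1,\dots,r\}$. An *evaluation* at a *node* $u\in\mathbb R$ returns $\phi(u),\dots,\phi^{(q-1)}(u)$. When $r=2$ and $q=1$, we also allow an evaluation to return $\phi'(u)$ instead of $\phi(u)$. An algorithm makes at most $n$ evaluations, chosen adaptively, and returns a vector $y$. All other computation is exact and free.

Let $e^{\rm det}(n,N)$ be the infimum of those $\varepsilon$ for which some deterministic algorithm satisfies $\|y-x(\phi)\|\le\varepsilon$ for all $\phi\in\Phi$. Define $e^{\rm ran}(n,N)$ in the same way for measurable randomized algorithms, requiring the inequality with probability at least $3/4$ for each $\phi$.

Finally, define
$$a_i=1\quad(i\le0),\qquad a_i=\sum_{\nu=0}^{r-1}a_{i-1-\lfloor\nu/q\rfloor}\quad(i\ge1),\qquad b_i=a_i+\frac{a_i-1}{2(r-1)} .$$

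**Theorem 1.** *Let $0<\theta<1$. There are $c,C>0$, depending only on $r,K,L,A,B,\theta$, such that for all integers $N\ge1$ and $s\ge0$, with $n=\lfloor(s+\theta)m\rfloor$,*
$$(ch)^{a_{s+1}}\le e^{\rm det}(n,N)\le(Ch)^{a_{s+1}},\qquad (ch)^{b_{s+1}}\le e^{\rm ran}(n,N)\le(Ch)^{b_{s+1}} .$$

From now on, $c$ and $C$ denote positive constants with this dependence, which may change from line to line. We first prove some lemmas.

### 2.1 Recurrence relations and perturbations

Let $p=\lceil r/q\rceil$, and let $\gamma>1$ be the root of
$$\sum_{\nu=0}^{r-1}\gamma^{-1-\lfloor\nu/q\rfloor}=1 .$$
The sequence $\gamma^i$ satisfies the recurrence of $a_i$. Comparing the initial values gives
$$\gamma^i\le a_i\le\gamma^{i+p-1},\qquad a_i\le b_i\le\tfrac32a_i\qquad(i\ge0). \tag{3}$$
For a positive sequence $\delta$, write $\pi_i(\delta)=\prod_{\nu=0}^{r-1}\delta_{i-1-\lfloor\nu/q\rfloor}$.

**Lemma 2.** *Let $\lambda_0,\lambda,\Delta>0$, and let $(\chi,f_i)$ be either $(1,a_i)$ or $(\sqrt\Delta,b_i)$. Suppose that $\delta_i=\lambda_0\Delta$ for $i\le0$ and $\delta_i=\lambda^i\chi\,\pi_i(\delta)$ for $i\ge1$. Then*
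$$(\Delta/C')^{f_i}\le\delta_i\le(C'\Delta)^{f_i},$$
*where $C'$ depends only on $r,\lambda_0,\lambda$.*

*Proof.* We have $b_i=\frac12+\sum_\nu b_{i-1-\lfloor\nu/q\rfloor}$ for $i\ge1$. So, in both cases, $w_i=|\log(\delta_i\Delta^{-f_i})|$ satisfies $w_i\le i|\log\lambda|+\sum_\nu w_{i-1-\lfloor\nu/q\rfloor}$. By induction,
$$w_i\le a_i\Big(|\log\lambda_0|+|\log\lambda|\sum_{l=1}^i l/a_l\Big).$$
By (3), the sum is bounded and $a_i\le f_i$. □

**Lemma 3.** *Let $\phi\in\Phi$ and $x=x(\phi)$. Let $P(z)=(P_j(z_j))_j$, where each $P_j$ is Lipschitz continuous with constant $L'<8$. The unique solution of $z=v+GP(z)$ satisfies*
$$z-x=R\,(P(x)-\phi(x))$$
*for a matrix $R$ with $\|R\|\le1/(8-L')$. If $L'\le1$, then $R\ge\frac23G$ entrywise.*

*Proof.* Write $P(z)-P(x)=D(z-x)$ with $D$ diagonal and $\|D\|\le L'$. Subtracting the two equations gives the identity, with $R=(I-GD)^{-1}G$, and the norm bound follows.

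For $t\le t'$ we have $g(t,u)g(u,t')\le t(1-u)\,u(1-t')\le g(t,t')/4$. Hence $G^2\le G/4$ entrywise. If $L'\le1$, the Neumann series gives $|R-G|\le\sum_{l\ge1}4^{-l}G=G/3$. □

We now construct the forces used in the lower bounds.

**Cells.** Let $\mu=0$ if $A\ne B$ and $\mu=K/2$ if $A=B$. The constant force $\mu$ has the solution $\bar x_j=v_j+\mu t_j(1-t_j)/2$. For $j<m$, the gap $|\bar x_{j+1}-\bar x_j|$ equals $|B-A|h$ in the first case. In the second it equals $\mu h^2(N-2j)/2\ge\mu h^2(m+1-j)/4$. So there is a constant $\beta>0$ such that the *cells*
$$W_j=\{u:\ |u-\bar x_j|<\beta h^2(m+1-j)\},\qquad 1\le j\le m,$$
are disjoint.

Components near the boundary have little influence, and cells near a turning point are short. We therefore bring these components in gradually. With $\kappa=(1-\theta)/4$, put for $i\ge1$
$$M_i=\lceil\kappa2^{-i}m\rceil,\qquad \omega_i=\kappa2^{-i}/3,\qquad H_i=\{M_i,\dots,m+1-M_i\}.$$
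The sets $H_i$ increase with $i$, and $|H_i|=m-2(M_i-1)\ge M_i$. Moreover,
$$hM_i\ge\omega_i,\qquad M_i>m\omega_i,\qquad G_{jj'}\ge h\omega_i^2\quad(j,j'\in H_i), \tag{4}$$
and $W_j$ has radius at least $\beta h\omega_i$ for $j\in H_i$.

**Scales.** Let $\chi=1$ in the deterministic case and $\chi=\sqrt h$ in the randomized case. For $0<\alpha\le1/2$, define
$$\delta_i=\alpha h\quad(i\le0),\qquad \sigma_i=\alpha^{2i}\pi_i(\delta),\qquad \delta_i=\alpha^i\chi\,\sigma_i\quad(i\ge1).$$
Since $r\ge2$,
$$\sigma_i\le\alpha^{2i}h\,\delta_{i-1},\qquad \delta_i\le\alpha\,\delta_{i-1}\qquad(i\ge1). \tag{5}$$
We take $\alpha$ sufficiently small in terms of $r,K,L,A,B,\theta$ only. The constants in the estimates below do not depend on $\alpha$. Note that $\sum_i i\alpha^i\omega_i^{-4}\to0$ as $\alpha\to0$.

**Forces.** Let $S$ be the cardinal B-spline of degree $r$, with support $[0,r+1]$. We use the standard facts [3] that $S\in C^{r-1}$, that $S^{(r)}$ is bounded, and that every polynomial of degree at most $r$ has a unique expansion in the integer shifts of $S$. By shift invariance and equivalence of norms, each coefficient is at most $C$ times the maximum modulus of the polynomial on the support of the corresponding shift.

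Put $\Lambda=(r+2)^2$ and $d_i=\delta_{i-p}/\Lambda$. The *splines of level $i$* are those functions
$$S_{i\nu}(u)=\alpha^id_i^{\,r}S(u/d_i-\nu),\qquad\nu\in\mathbb Z,$$
whose support meets a cell. We consider
$$\phi_\xi=\mu+\sum_{i=1}^{s+1}\sum_\nu\xi_{i\nu}S_{i\nu},\qquad|\xi_{i\nu}|\le1. \tag{6}$$

At most $r+1$ splines of each level are nonzero at any point. So $\phi_\xi-\mu$ and its derivatives up to order $r$ are bounded by $C\alpha$. Thus $\phi_\xi\in\Phi$ and $|\phi_\xi'|\le1$. Also $|\phi_\xi-\mu|\le C\alpha h^2$, so Lemma 3 gives $\|x(\phi_\xi)-\bar x\|\le C\alpha h^2$. Since $\delta_{i-p}\le\alpha2^{p-i}h$, it follows that
$$x_j(\phi_\xi)\in W_j\quad(j\le m),\qquad \{u:|u-x_j(\phi_\xi)|\le2\delta_{i-p}\}\subset W_j\quad(j\in H_i). \tag{7}$$

Consider a finite list of evaluations, with repeated nodes counted separately. For $j\in H_i$ and $z\in\mathbb R$, call $(j,z)$ *$i$-admissible* if:

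- $[z-\delta_{i-p},z+\delta_{i-p}]\subset W_j$, and
- the nodes in $W_j$ can be given distinct labels from $\{1,\dots,i-1\}$ so that a node with label $l$ is at distance at least $\delta_l$ from $z$.

**Lemma 4.** *There is a constant $C_0$ with the following property. If $(j,z)$ is $i$-admissible, there is a function $\psi=\sum_\nu\zeta_\nu S_{i\nu}$ such that:*

*i) $|\zeta_\nu|\le C_0\alpha^i$, and only splines supported in $[z-\delta_{i-p},z+\delta_{i-p}]$ occur;*

*ii) every evaluation in the list gives zero on $\psi$;*

*iii) $\sigma_i\le\psi(u)\le4\sigma_i$ whenever $|u-z|\le\delta_{i-1}/\Lambda$.*

*Proof.* A node at distance less than $\delta_{i-p}$ from $z$ has a label $l$ with $i-p<l\le i-1$. So there are at most $p-1$ such nodes. Put $\rho_e=(1+e(r+2))d_i$ for $0\le e\le p$. As $\rho_p<\delta_{i-p}$, one of the $p$ sets $\{u:\rho_e<|u-z|\le\rho_{e+1}\}$ contains no node. Fix such an $e$, and let
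$$P(u)=\prod_{\text{nodes }u':\ |u'-z|\le\rho_e}\Big(\frac{u-u'}{d_i}\Big)^q .$$
Its degree is at most $q(p-1)\le r-1$. When $r=2$ and $q=1$ there is at most one factor. If that factor comes from an evaluation of $\phi'$, take $P=1$ instead.

Expand $P$ in the functions $S(u/d_i-\nu)$, and keep the terms whose support meets $[z-\rho_e,z+\rho_e]$. Their coefficients are bounded by $C$. Their sum $\psi_0$ equals $P$ near that interval and vanishes for $|u-z|\ge\rho_e+(r+1)d_i$. By the choice of $e$, it satisfies ii).

The labels are distinct, and $\delta_l\le\delta_{i-p}$ for $l>i-p$. Hence
$$d_i^{\,r}|P(z)|\ge\Lambda^{-r}\delta_{i-p}^{\,r}\prod_{l=i-p+1}^{i-1}\Big(\frac{\delta_l}{\delta_{i-p}}\Big)^q=\Lambda^{-r}\pi_i(\delta).$$
Therefore $\psi=2\sigma_i\psi_0/P(z)$ satisfies i).

Finally, let $|u-z|\le\delta_{i-1}/\Lambda$, which is at most $\rho_e$. Each ratio $(u-u')/(z-u')$ lies within $1/\Lambda\le1/(2r)$ of $1$. Thus $P(u)/P(z)\in[1/2,2]$, which gives iii). □

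**Rounds.** We may assume that an algorithm uses exactly $n=\lfloor(s+\theta)m\rfloor$ nodes $u_1,\dots,u_n$. We label them in rounds $i=1,2,\dots$, giving the label $i$ to at most one node in each cell.

At the start of round $i$, call $j\in H_i$ *clear at time $t$* if all the nodes among $u_1,\dots,u_t$ that lie in $W_j$ are already labelled. Let $T_i$ be the largest $t\in\{0,\dots,n\}$ at which at least $M_i$ indices are clear. If $T_i=n$, the round is *final* and we stop.

Otherwise, each $j\in H_i$ that is not clear at time $T_i+1$ has a *candidate*, the earliest unlabelled node in $W_j$. It is one of $u_1,\dots,u_{T_i+1}$, and it is one of the first $i$ nodes in $W_j$. The candidate receives the label $i$ if its distance from the $j$th component of the solution is at least $2\delta_i$. Otherwise it is *rejected* in this round. The round *succeeds* if fewer than $M_i$ candidates are rejected.

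**Lemma 5.** *The rounds $1,\dots,s+1$ cannot all succeed.*

*Proof.* At time $T_i+1$ fewer than $M_i$ indices are clear. So the number of nodes labelled in a successful round is at least
$$|H_i|-2(M_i-1)=m-4(M_i-1)>m-(1-\theta)2^{-i}m .$$
Then $s+1$ successful rounds would label more than $(s+\theta)m\ge n$ nodes. □

For randomized algorithms we need two more lemmas. The first is a continuous inequality of Littlewood–Offord type, compare [6].

**Lemma 6.** *Let $f$ be Lipschitz continuous on $[0,1]^M$ and increase at rate at least $a>0$ in each variable. If $\tau$ is uniform on $[0,1]^M$, then for all $y\in\mathbb R$ and $\delta>0$,*
$$\mathbb P(|f(\tau)-y|<\delta)\le\frac{C\delta}{a\sqrt M}.$$

*Proof.* Call the event $Z$. Given $\tau_2,\dots,\tau_M$, its probability is at most $2\delta/a$. This settles $M=1$.

For $M\ge2$, let $w(t)=t(1-t)$, and let $\tilde f$ be the truncation of $(f-y)/\delta$ to $[-1,1]$. Integration by parts gives
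$$\frac a\delta\,\mathbb E\Big[1_Z\sum_jw(\tau_j)\Big]\le\sum_j\mathbb E\big[w(\tau_j)\,\partial_j\tilde f\big]=\mathbb E\Big[\tilde f\sum_j(2\tau_j-1)\Big]\le\sqrt{M/3}.$$
Let $Y=\sum_{j\ge2}w(\tau_j)$, which has mean $(M-1)/6$. The last inequality bounds $\mathbb P(Z,\ Y\ge(M-1)/12)$ by $C\delta/(a\sqrt M)$. By Chebyshev's inequality, $\mathbb P(Y<(M-1)/12)\le C/M$. Since $Y$ does not depend on $\tau_1$, the rest of $Z$ has probability at most $C\delta/(aM)$. □

Now take $\chi=\sqrt h$. Let the coefficients in (6) be independent and uniform on $[-1,1]$, put $X=x(\phi_\xi)$, and run a measurable deterministic algorithm on $\phi_\xi$. We call $j\in H_i$:

- *$i$-free at time $t$* if the nodes among $u_1,\dots,u_t$ in $W_j$ can be given distinct labels $l\in\{1,\dots,i-1\}$, each node being at distance at least $2\delta_l$ from $X_j$;
- *$i$-interior* if $|\xi_{i\nu}|\le1-C_0\alpha^i$ for every spline of level $i$ supported within distance $2\delta_{i-p}$ of $X_j$.

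Let $E_{i,t}$ be the event that at least $M_i/2$ indices have both properties. The next lemma says that on this event the algorithm is unlikely to guess any given component in $H_i$ to within $2\delta_i$. The difficulty is that the perturbations of Lemma 4 depend on the solution that they move. We deal with this by fixing an approximate position $z$ of the solution and then integrating over $z$.

**Lemma 7.** *Let $1\le i\le s+1$, $j'\in H_i$ and $y\in\mathbb R$. Conditionally on the first $t$ answers,*
$$\mathbb P\big(E_{i,t},\ |X_{j'}-y|<2\delta_i\big)\le C\alpha^i\omega_i^{-5/2}.$$

*Proof.* Each evaluation is an affine function of $\xi$, determined by the earlier answers. By induction and Fubini's theorem, the conditional law of $\xi$ is almost surely uniform on the section of the cube defined by the $t$ answers. All probabilities below refer to this law.

Let $Z$ be the event $|X_{j'}-y|<2\delta_i$. Put $\eta=\delta_{i-1}/(2\Lambda)$, so that $2\sigma_i\le\eta$ by (5). For $z\in\mathbb R^m$, let $Q(z,\eta)$ be the event $\max_{j\le m}|X_j-z_j|\le\eta$.

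Fix $z$, and let $J$ be the set of $j\in H_i$ for which $(j,z_j)$ is $i$-admissible for the first $t$ evaluations. This set is not random. By (7), on $Q(z,\eta)$ it contains every index that is $i$-free at time $t$. For $j\in J$, let $\psi_j$ be given by Lemma 4, with coefficient vector $\zeta^j$. These vectors involve disjoint sets of coordinates, and moving $\xi$ along them preserves the answers.

Condition further on $\xi$ modulo the span of the $\zeta^j$. The coordinates $\tau_j$ along these vectors are then independent and uniform on intervals. If an interval has length less than $1$, condition on that $\tau_j$. Otherwise, cut it into pieces of length between $1$ and $2$, and condition on the piece. This writes the law of $\xi$ as a mixture of uniform laws on boxes.

Consider a box that contains a point $\xi^\circ$ of $E_{i,t}\cap Q(z,\eta)$. If $j$ is free and interior at $\xi^\circ$, both points $\xi^\circ\pm\zeta^j$ lie in the cube. So the box has dimension at least $M_i/2$. By Lemma 3 and Lemma 4 iii), throughout the box
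$$\|X-X(\xi^\circ)\|\le8\sigma_i/7\le2\sigma_i .$$
Hence the box lies in $Q(z,\eta+2\sigma_i)$, and on it $\psi_j(X_j)\ge\sigma_i$ for $j\in J$. By Lemma 3, (4) and (7), the component $X_{j'}$ increases at rate at least $\frac23h\omega_i^2\sigma_i$ in each variable of the box. Lemma 6 and (4) bound the probability of $Z$ in the box by
$$\frac{C\delta_i}{h\omega_i^2\sigma_i\sqrt{M_i}}\le C\alpha^i\omega_i^{-5/2}.$$

Averaging over the boxes, we obtain for every $z$
$$\mathbb P\big(E_{i,t}\cap Z\cap Q(z,\eta)\big)\le C\alpha^i\omega_i^{-5/2}\;\mathbb P\big(Q(z,\eta+2\sigma_i)\big).$$
Integration over $z\in\mathbb R^m$ gives
$$(2\eta)^m\,\mathbb P(E_{i,t}\cap Z)\le C\alpha^i\omega_i^{-5/2}(2\eta+4\sigma_i)^m .$$
By (5), $(1+2\sigma_i/\eta)^m\le(1+4\Lambda\alpha^{2}h)^m\le2$, and the result follows. □

### 2.2 Main result

We can now prove the lower bounds of Theorem 1.

**Theorem 8.** *Let $n=\lfloor(s+\theta)m\rfloor$. Every deterministic algorithm with $n$ evaluations has error at least $(ch)^{a_{s+1}}$ on some $\phi\in\Phi$. Every randomized algorithm with $n$ evaluations has, on some $\phi\in\Phi$, error at least $(ch)^{b_{s+1}}$ with probability at least $3/4$.*

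*Proof.* By Lemma 2 with $\Delta=h$, $\lambda_0=\alpha$ and $\lambda=\alpha^3$, it is enough to obtain the error $\delta_{s+1}$ in each case.

*Deterministic algorithms.* We start from $\phi=\mu$. In round $i$ we change only the coefficients of level $i$. The change is made after the candidates are chosen and before they are tested. It will preserve the first $T_i$ answers and move the solution by at most $\sigma_i$.

Suppose that the rounds before $i$ have succeeded in this way. Run the algorithm on the current $\phi$ and determine $T_i$. If $i>1$, the indices that were clear at time $T_{i-1}$ still are, so $T_i\ge T_{i-1}$. Thus preserving the first $T_i$ answers preserves all labelled nodes and all candidates.

Since round $l$, the solution has moved by at most $\sum_{l'>l}\sigma_{l'}\le\delta_l$. So a node with label $l$ is still at distance at least $\delta_l$ from its component. Choose $M_i$ indices $j$ that are clear at time $T_i$. By (7), each pair $(j,x_j(\phi))$ is $i$-admissible for the first $T_i$ evaluations. Let $\Psi$ be the sum of the corresponding functions of Lemma 4.

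For $0\le\tau\le1$, the force $\phi+\tau\Psi$ has the form (6) and gives the same first $T_i$ answers. By Lemma 3, its solution $x(\tau)$ satisfies
$$\|x(\tau)-x(0)\|\le\sigma_i\le\delta_{i-1}/\Lambda .$$
So the vector $\Psi(x(\tau))$ is nonnegative, and its chosen components are at least $\sigma_i$. Lemma 3 and (4) give
$$x_j(\tau')-x_j(\tau)\ge\tfrac23\omega_i^3\sigma_i(\tau'-\tau),\qquad j\in H_i,\quad0\le\tau<\tau'\le1. \tag{8}$$

If the round is not final, (8) shows that each candidate is rejected for a set of $\tau$ of measure at most $6\alpha^i\omega_i^{-3}\le\omega_i$. The mean number of rejections is then at most $m\omega_i<M_i$. We choose a $\tau$ for which the round succeeds, and replace $\phi$ by $\phi+\tau\Psi$.

By Lemma 5, some round $i\le s+1$ is final. The algorithm then returns the same vector for $\phi$ and for $\phi+\Psi$. By (8), their solutions differ by at least $4\delta_i$. One of the two errors is at least $2\delta_i\ge\delta_{s+1}$.

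*Randomized algorithms.* Fix the random choices of the algorithm, draw $\xi$ as in Lemma 7, and perform the rounds with the force $\phi_\xi$ unchanged. For each $i\le s+1$ we exclude three events.

(a) *At least $M_i/2$ indices of $H_i$ are not $i$-interior.* Let $X'$ be the solution obtained by deleting the levels $i,\dots,s+1$ from (6). By Lemma 3, $\|X-X'\|\le C\alpha^id_i^{\,r}\le d_i$. The splines that decide whether $j$ is interior are therefore supported within distance $(2\Lambda+1)d_i$ of $X_j'$. There are at most $C$ such splines, and the coefficients of level $i$ are independent of $X'$. So $j$ fails to be interior with probability at most $C\alpha^i$. By Markov's inequality and (4), event (a) has probability at most $C\alpha^i/\omega_i$.

(b) *There are at least $M_i$ times $t<n$ such that $E_{i,t}$ holds, $u_{t+1}$ is one of the first $i$ nodes in some cell $W_j$ with $j\in H_i$, and $|u_{t+1}-X_j|<2\delta_i$.* The second condition, the index $j$ and the node $u_{t+1}$ are determined by the first $t$ answers. That condition holds at most $im$ times. By Lemma 7, the expected number of times with all three properties is at most $Cim\alpha^i\omega_i^{-5/2}$. So (b) has probability at most $Ci\alpha^i\omega_i^{-7/2}$.

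(c) *$E_{i,n}$ holds and the error is less than $2\delta_i$.* Apply Lemma 7 to one component of the output with index in $H_i$. It shows that (c) has probability at most $C\alpha^i\omega_i^{-5/2}$.

For small $\alpha$, all these probabilities together sum to at most $1/4$. Suppose that none of the events occurs. In round $i$, at each time $t\le T_i$ at least $M_i$ indices are clear, and hence $i$-free. Since (a) fails, $E_{i,t}$ holds for all $t\le T_i$. Since (b) fails, the round succeeds unless it is final. By Lemma 5 some round $i\le s+1$ is final, and then $E_{i,n}$ holds. Since (c) fails, the error is at least $2\delta_i\ge\delta_{s+1}$.

This happens with probability at least $3/4$ over $\xi$, whatever the random choices of the algorithm. Fubini's theorem provides one $\xi$ for which it happens with probability at least $3/4$ over those choices. □

A good starting point does not remove these bounds. For every force (6), the known vector $\bar x$ is within $O(h^2)$ of the solution.

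## 3 On the attainability of the bounds

We now describe a process that attains the bounds. It first tabulates $\phi$ coarsely, and then refines a separate interpolating polynomial for each component.

Let $\Delta>0$ be small. Put $\chi=1$ for the deterministic version and $\chi=\sqrt\Delta$ for the randomized one. With a constant $\lambda$ fixed below, define
$$\varepsilon_i=(r+1)\Delta\quad(i\le0),\qquad\varepsilon_i=\lambda^i\chi\,\pi_i(\varepsilon)\quad(i\ge1).$$
If $A=B$, the index $N+1-j$ uses the same nodes as $j$.

**Start.** Evaluate $\phi$ on a grid of spacing $\Delta$ covering $[\min(A,B)-K/8,\ \max(A,B)+K/8]$. This interval contains all components of the solution. Let $y^0$ solve (1) for the piecewise linear interpolant, continued by constants. Let $u_j^0,\dots,u_j^{1-p}$ be the $p$ grid points nearest to $y_j^0$, and put $V_j=[u_j^0-2\varepsilon_0,\ u_j^0+2\varepsilon_0]$.

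**Step $i\ge1$.**

1. Let $P_j$ be the Hermite polynomial of degree less than $r$ that interpolates $\phi$ at the points $u_j^{\,i-1-\lfloor\nu/q\rfloor}$, $0\le\nu<r$. Continue it by constants outside $V_j$, and solve $z=v+GP(z)$. This needs no new evaluation.

2. In the deterministic version, set $y^i=z$. In the randomized version, draw $n_i=\lfloor\theta2^{-i-1}m\rfloor$ indices independently and uniformly from $\{1,\dots,N\}$. For each drawn $j$, evaluate $\rho_j=\phi(z_j)-P_j(z_j)$. Let $\hat\rho$ be the average of the resulting vectors $N\rho_j\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector, with $\hat\rho=0$ if $n_i=0$. Set
$$y^i=z+(I-GD)^{-1}G\hat\rho,\qquad D=\operatorname{diag}(P_j'(z_j)).$$

3. To continue, evaluate $\phi$ at $u_j^i=y_j^i$ for $j\le m$. If this point is an earlier node of the index $j$, first move it by at most $\varepsilon_i/2$ to a new point.

If a step cannot be carried out, the process returns $v$.

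**Theorem 9.** *There are constants $\lambda,\Delta_0,C$ such that the following holds for all $\phi\in\Phi$, $N\ge1$, $s\ge0$ and $0<\Delta\le\Delta_0$.*

*i) The deterministic process computes $y^{s+1}$ with at most $C/\Delta+sm$ evaluations, and $\|y^{s+1}-x(\phi)\|\le(C\Delta)^{a_{s+1}}$.*

*ii) If $\Delta\ge h$, the randomized process uses at most $\theta m/2$ further evaluations, and $\|y^{s+1}-x(\phi)\|\le(C\Delta)^{b_{s+1}}$ with probability at least $3/4$.*

*Proof.* The numbers of evaluations follow from the description. Write $x=x(\phi)$ and $\pi_i=\pi_i(\varepsilon)$. Once $\lambda$ is fixed, Lemma 2 lets us choose $\Delta_0$ so that $\varepsilon_i\le\varepsilon_0$ for all $i$, because $a_i\ge2$ for $i\ge1$. The constants in the estimates below do not depend on $\lambda$.

By Lemma 3, $\|y^0-x\|\le C\Delta^2\le\Delta$. So $|u_j^l-x_j|\le\varepsilon_l$ for $1-p\le l\le0$. Assume this inequality for all $l<i$. Then $V_j$ contains $x_j$ and the nodes of $P_j$. The interpolation remainder and Rolle's theorem give
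$$|\phi(x_j)-P_j(x_j)|\le\frac K{r!}\,\pi_i,\qquad|\phi'-P_j'|\le C\Delta\ \text{ on }V_j .$$
So $P_j$ has Lipschitz constant at most $(L+8)/2$. Lemma 3 gives $\|z-x\|\le C\pi_i\le C\varepsilon_0^2\le\varepsilon_0$, and in particular $z_j\in V_j$. In the deterministic version it follows that $\|y^i-x\|\le\varepsilon_i/2$, if $\lambda$ is large.

In the randomized version, the vector $\rho=\phi(z)-P(z)$ satisfies $\|\rho\|\le C\pi_i$. We have $x-z=G(\phi(x)-\phi(z))+G\rho$, and $|\phi'-D_{jj}|\le C\Delta$ on $V_j$. Hence
$$\|x-z-(I-GD)^{-1}G\rho\|\le C\Delta\,\pi_i. \tag{9}$$

If $n_i\ge1$, the vector $G\hat\rho$ has mean $G\rho$. It consists of the mesh values of an average of $n_i$ independent functions $Nh\rho_j\,g(\cdot,t_j)$. The Hilbert norm $\|f'\|_{L^2}$ on $H_0^1(0,1)$ dominates the max-norm, and each of these functions has norm at most $\|\rho\|$. Therefore, including the case $n_i=0$,
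$$\mathbb E\|G(\hat\rho-\rho)\|^2\le\frac{\|\rho\|^2}{\max(1,n_i)}\le C2^ih\,\pi_i^2 .$$
By Chebyshev's inequality and (9), with conditional probability at least $1-4^{-i-1}$,
$$\|y^i-x\|\le C4^i\sqrt\Delta\,\pi_i\le\varepsilon_i/2,$$
again if $\lambda$ is large.

In both versions we get $|u_j^i-x_j|\le\varepsilon_i$, which completes the induction. The failure probabilities sum to less than $1/4$. Lemma 2 now gives both error bounds. □

*End of the proof of Theorem 1.* Take $\Delta=C_1h$, with $C_1\ge1$ so large that the start uses at most $\theta m/2$ evaluations. If $\Delta\le\Delta_0$, Theorem 9 gives the upper bounds. Otherwise $h$ is bounded below. The output $v$ has error at most $K/8$, and it satisfies the bounds once $C$ is so large that $Ch\ge\max(1,K/8)$. □

## 4 On the efficiency of iterative processes for conservative problems

### 4.1 The number of evaluations

In either setting, let $n(\varepsilon,N)$ be the least $n$ such that $e(n,N)\le\varepsilon$.

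**Corollary 10.** *For the class $\Phi$ the following statements hold.*

*i) In both settings, uniformly in $N\ge1$ and $0<\varepsilon\le h$,*
$$n(\varepsilon,N)=m\,\log_\gamma\frac{\log(1/\varepsilon)}{\log(N+1)}+O(m).$$

*ii) Fix $s\ge0$ and $a$. As $N\to\infty$, we have $n^{\rm det}(h^a,N)/m\to s$ if $a_s<a<a_{s+1}$, and $n^{\rm ran}(h^a,N)/m\to s$ if $b_s<a<b_{s+1}$.*

*iii) Fix $N$. Suppose that a process makes a bounded number of initial evaluations and then $w$ per iteration. Suppose that its error after $i$ iterations is $O(\vartheta^{\rho^i})$ uniformly on $\Phi$, with $0<\vartheta<1<\rho$. Then*
$$\rho^{1/w}\le\gamma^{1/m},$$
*and equality is attained.*

*Proof.* i) Write $\varepsilon=h^a$ with $a\ge1$. Apply Theorem 9 i) with $\Delta=ch$, where $c$ is so small that $\Delta\le\Delta_0$ and $C\Delta\le h$. By (3), the choice $s=\lfloor\log_\gamma a\rfloor$ gives error at most $\varepsilon$ with $sm+O(m)$ evaluations.

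Conversely, Theorem 1 with $\theta=1/2$, together with (3) and $h\le1/2$, gives $e(sm,N)\ge h^{C\gamma^s}$. Taking $s=\lceil n(\varepsilon,N)/m\rceil$, we get $s\ge\log_\gamma a-C$.

ii) Fix $\theta\in(0,1)$. By Theorem 1, for large $N$ the budget $\lfloor(s+\theta)m\rfloor$ suffices. If $s\ge1$, the budget $\lfloor(s-1+\theta)m\rfloor$ does not. Let $\theta\to0$ in the first statement and $\theta\to1$ in the second.

iii) By i), $wi\ge mi\log_\gamma\rho-O(1)$ as $i\to\infty$, which is the inequality. For small $\Delta$, the deterministic process of Section 3 has $w=m$ and $\rho=\gamma$. □

By ii), the cost of a polynomial accuracy $h^a$, away from the thresholds, is asymptotically a whole number of sweeps through the $m$ components. This holds although algorithms are not required to work in sweeps.

### 4.2 A particular case

Take $r=2$, the smoothness assumed in [8]. If $\phi$ and $\phi'$ are counted separately, the $a_i$ are Fibonacci numbers and $\gamma=(1+\sqrt5)/2$. If they come together, then $a_i=2^i$ and $\gamma=2$. Table 1 lists the first exponents.

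| Evaluations | Setting | $s=0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|
| $\phi$ or $\phi'$ | deterministic | 2 | 3 | 5 | 8 | 13 |
| $\phi$ or $\phi'$ | randomized | 5/2 | 4 | 7 | 23/2 | 19 |
| $\phi$ and $\phi'$ | deterministic | 2 | 4 | 8 | 16 | 32 |
| $\phi$ and $\phi'$ | randomized | 5/2 | 11/2 | 23/2 | 47/2 | 95/2 |

*Table 1: Exponent of $h$ in the optimal error with $\lfloor(s+\theta)m\rfloor$ evaluations.*

For instance, with separate evaluations the accuracy $h^6$ costs $(3+o(1))m$ evaluations deterministically and $(2+o(1))m$ with randomization.

We now return to process (2), allowing it to use the symmetry when $A=B$. With separate evaluations, its order $k+1$ gives
$$EI=(k+1)^{1/((k+1)m)}\le(1.442\ldots)^{1/m},$$
whereas the maximum over all processes is $(1.618\ldots)^{1/m}$. The maximum is reached by the process of Section 3, which in this case is a componentwise secant method.

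With joint evaluations, the index of (2) is $(k+1)^{1/(km)}$ and the maximum is $2^{1/m}$. So Newton's method has the optimal index, and the index is smaller for every $k\ge2$. For $k=5$, the value used in the example of [8], the logarithm of the index can be multiplied by about $1.61$ with separate evaluations and by about $1.93$ with joint ones, and by no more.

The measure optimized in [8] also counts arithmetic operations. It treats the Jacobian as a full matrix, and its logarithm is $O(N^{-3}\log N)$. For $r=2$, each deterministic step in Section 3 is one tridiagonal linear solve, because the $P_j$ are affine on $V_j$ and $z_j\in V_j$. Suppose that each evaluation is charged a fixed positive number of operations. Then Corollary 10 iii) shows that the best possible logarithm of this measure has exact order $1/N$. Process (2), with fixed $k$ and a tridiagonal solver, also reaches this order.

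## 5 Conclusion

For forces satisfying (C₁) and (C₂), we have found the optimal worst-case error exponents for the discretized conservative problem, for deterministic and randomized algorithms and uniformly in the mesh size and the number of sweeps. They determine the number of evaluations up to $O(m)$, and they give the maximal worst-case efficiency index $\gamma^{1/m}$ exactly. Randomization raises the exponent on every step of the staircase but leaves this index unchanged. The lower bounds concern forces known through evaluations, and do not apply to a single force given by a formula.
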